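\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{The Memory Cost of No-regret Contextual Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an agent must remember in order to learn a contextual Markov decision process with $S$ states, $A$ actions and adversarial contexts in $\R^d$. For the linear and the multinomial logit model, we determine the exponent of the optimal regret over $K$ episodes at every memory budget, apart from polylogarithmic windows around three thresholds. The exponent takes four values: $1$, $3/4$, $3/5$ and $1/2$. Sublinear regret requires $S^2Ad$ bits, so model-free learning is impossible. Regret $\sqrt K$ requires a further $SAd^2$ bits, the size of one covariance matrix for every state-action pair. Hence the memory used by the optimistic algorithm of Modi and Tewari is optimal up to logarithmic factors. Sharing covariance matrices among pairs gives regret $K^{3/5}$, and no other use of that memory does better. This rate takes one matrix per state in the linear model and a single matrix in the logit model. One efficient algorithm attains all the upper bounds. The main lower bounds follow from a direct sum theorem for prediction with bounded memory.
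\end{abstract}

\section{INTRODUCTION}
A system that serves a population of users, such as patients under treatment, faces a different decision process for each of them. In a contextual Markov decision process (CMDP), the agent sees a feature vector describing the user and then acts for one episode in a tabular MDP determined by that vector. The stream of users is long, so the agent should keep a summary of its experience whose size barely grows with time.

\citet{MT} showed that this is possible when the MDP depends on the context through a generalized linear model (GLM). Their algorithm \texttt{GLM-ORL} has regret of order $\sqrt K$. For each state-action pair it keeps an $S\times d$ estimate and a $d\times d$ covariance matrix, or about $SAd(S+d)$ numbers in total. This is far more than is needed without contexts, where Q-learning attains $\sqrt K$ regret with $O(SAH)$ numbers for horizon $H$ \citep{Jin}. Two savings suggest themselves. One could try to store values instead of a transition model. And since all pairs see the same context, one could try to let them share a covariance matrix.

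We show that the first saving is impossible, and we find the exact cost of the second in the regret exponent. Our contributions are the following.
\begin{itemize}
\item We characterize the tradeoff between memory and the regret exponent for linear and logit CMDPs (Theorem~\ref{thm:main} and Table~\ref{tab:main}). In particular, the memory needed for $\sqrt K$ regret is $\widetilde\Theta(SAd(S+d))$.
\item We identify a regime with optimal regret $K^{3/5}$. The upper bound comes from a Newton-type update with a shared matrix and two step sizes. The lower bound holds for all algorithms, even those with room for private matrices at a $1/\mathrm{polylog}$ fraction of the pairs.
\item We prove a direct sum theorem: to predict $N$ interleaved linear streams in $\R^d$, a learner needs $\widetilde\Omega(Nd^2)$ bits. This gives lower bounds at budgets far above $d^2$.
\item We show that sublinear regret requires $\Omega(S^2Ad)$ bits, even for i.i.d.\ contexts of constant dimension.
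\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{What fits in memory} & \textbf{Bits, linear} & \textbf{Bits, logit} & \textbf{Optimal regret}\\
\hline
less than the model & $\ll S^2Ad$ & $\ll S^2Ad$ & $K$\\
the model & $S^2Ad$ & $S^2Ad$ & $K^{3/4}$\\
the model and shared matrices & $S^2Ad+Sd^2$ & $S^2Ad+d^2$ & $K^{3/5}$\\
the model and a matrix per pair & $S^2Ad+SAd^2$ & $S^2Ad+SAd^2$ & $K^{1/2}$\\
\hline
\end{tabular}
\caption{Each rate is optimal until the memory reaches the next row. Memory is given up to logarithmic factors, and regret up to factors $\mathrm{poly}(S,A,H,d,\log K)$.}
\label{tab:main}
\end{table}

\section{SETTING AND NOTATION}
There are $S$ states, actions $0,\dots,A-1$, a horizon $H$ and a fixed start state $s_0$. Throughout, $S\ge4$, $A\ge2$, $H\ge3$ and $d\ge7$. Episode $k=1,\dots,K$ begins with a context $x_k$ from a subset $\mathcal X$ of the unit ball of $\R^d$. The context determines an MDP $M_k$ with transitions $P_k(\cdot|s,a)$, rewards in $[0,1]$ with means $r_k(s,a)$, and optimal value $v_k^*$. If $r_{k,h}$ is the reward received at step $h$, the expected regret is
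\[
\bar R(K)=\E\sum_{k=1}^K\Big(v_k^*-\sum_{h=1}^H r_{k,h}\Big).
\]

\paragraph{Additional notation.} For a policy $\pi$, let $v_k^\pi$ be its value in $M_k$ and $\mu_k^\pi(s,a)$ its expected number of visits to $(s,a)$. For matrices, $\|U\|_Z^2=\mathrm{tr}(UZU^\top)$. Logarithms are natural, $I$ denotes mutual information, and $\ell=\log(SAHdK)\ge5$. The letters $c,C$ denote positive absolute constants, and $\Gamma$ denotes a factor $(SAHd)^C$.

\subsection{GENERALIZED LINEAR CMDPs}
As in \citet{MT}, $P_k(\cdot|s,a)=\nabla\Phi(W_{sa}x_k)$ and $r_k(s,a)=\theta_{sa}^\top x_k$ for a known convex $\Phi$. Let $U_{sa}\in\R^{(S+1)\times d}$ be $W_{sa}$ with the row $\theta_{sa}^\top$ appended, and let $\psi(z)=(\nabla\Phi(z_{1:S}),z_{S+1})$.

\begin{assumption}\label{as:glm}
Every $U_{sa}$ lies in a known compact convex set $\Ucal$ on which $\|U\|_F\le B$, where $B\ge1$. There are $0<\alpha\le1\le\beta$ such that, for $z=Ux$ and $z'=U'x$ with $U,U'\in\Ucal$ and $x\in\mathcal X$,
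\[
\ip{\psi(z)-\psi(z')}{z-z'}\ge\alpha\|z-z'\|^2,\qquad \|\psi(z)-\psi(z')\|\le\beta\|z-z'\|.
\]
\end{assumption}

Our upper bounds hold in this generality. Our lower bounds concern the two standard examples, normalized so that they have no further parameters. In both, $\mathcal X$ is the probability simplex and $\theta_{sa}\in[0,1]^d$.

\begin{example}[Linear combination of MDPs]\label{ex:lin}
Here $P_k(\cdot|s,a)=W_{sa}x_k$, and the columns of $W_{sa}$ are distributions. We can take $\alpha=\beta=1$ and $B=\sqrt{2d}$.
\end{example}

\begin{example}[Multinomial logit model]\label{ex:logit}
Here $P_k(\cdot|s,a)=\mathrm{softmax}(W_{sa}x_k)$, and the columns of $W_{sa}$ lie in $[-1,1]^S$ and sum to zero. All transition probabilities are at least $e^{-2}/S$. The Hessian of $\Phi$ is the covariance of the next-state indicator vector, so we can take $\alpha=e^{-2}/S$, $\beta=1$ and $B=\sqrt{(S+1)d}$.
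\end{example}

\subsection{LEARNERS WITH BOUNDED MEMORY}
An \emph{$m$-bit learner} enters episode $k$ with a string $Y_k\in\{0,1\}^m$, where $Y_1$ is fixed. Its actions and the next string $Y_{k+1}$ are arbitrary measurable functions of $k$, $Y_k$, $x_k$, the observations made so far in the episode, and a random tape. It knows $K$. Computation, access to the tape, and memory within an episode are free.

Let $R^*(m,K)$ be the infimum over $m$-bit learners of the worst-case value of $\bar R(K)$. The worst case is over CMDPs in the class and context sequences fixed in advance. Put $\nu=S$ for Example~\ref{ex:lin} and $\nu=1$ for Example~\ref{ex:logit}, and define
\[
m_1=S^2Ad,\quad m_2=m_1+\nu d^2,\quad m_3=m_1+SAd^2,\qquad
(e_0,e_1,e_2,e_3)=\big(1,\tfrac34,\tfrac35,\tfrac12\big).
\]

\begin{theorem}[Memory and regret]\label{thm:main}
In both examples, for every $K\ge1$ and $j\in\{1,2,3\}$:
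\begin{enumerate}
\item[(a)] if $m\le c\,m_j/\ell^3$, then $R^*(m,K)\ge K^{e_{j-1}}/\Gamma$;
\item[(b)] if $m\ge C m_j\ell$, then $R^*(m,K)\le\Gamma\ell^2K^{e_j}$, and the same bound holds for adaptively chosen contexts.
\end{enumerate}
\end{theorem}

The exponent $1/2$ cannot be improved with any memory, because both classes contain two-armed bandits. Sections~\ref{sec:est} and~\ref{sec:alg} prove (b), and Section~\ref{sec:lower} proves (a).

\section{ONLINE ESTIMATES WITH SHARED COVARIANCE MATRICES}\label{sec:est}
We divide the state-action pairs into groups and keep one matrix $Z$ per group, initially the identity. The estimates $\widehat U_{sa}$ start at any point of $\Ucal$. Algorithm~\ref{alg:est} updates them from one transition per episode, in the style of the online Newton step \citep{HAK,Zhang}. Its input is a deterministic Markov policy $\pi_k$, which may be drawn by any rule that uses the past and $x_k$.

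\begin{algorithm}[h]
\caption{Execution and estimation in episode $k$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Draw $h$ uniformly from $\{1,\dots,H\}$. With probability $\gamma$, declare the episode \emph{forced}.
\STATE Run $\pi_k$. In a forced episode, replace the action at step $h$ by a uniformly random one.
\STATE Let $(s,a,r,s')$ be the transition at step $h$, and set $g=\psi(\widehat U_{sa}x_k)-(\mathbf e_{s'},r)$.
\STATE Let $Z$ be the matrix of the group of $(s,a)$. Except in mode 1, set $Z\leftarrow Z+x_kx_k^\top$.
\STATE Set $\lambda=A/(\alpha\gamma p)$ in a forced episode, and $\lambda=\eta$ otherwise.
\STATE Replace $\widehat U_{sa}$ by the projection of $\widehat U_{sa}-\lambda g x_k^\top Z^{-1}$ onto $\Ucal$ in the norm $\|\cdot\|_Z$.
\end{algorithmic}
\end{algorithm}

There are three modes. We take $p=1$ unless stated otherwise.
\begin{itemize}
\item \textbf{Mode 1.} No matrix is stored and $Z$ stays the identity. Set $\gamma=0$ and $\eta=K^{-1/2}$.
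\item \textbf{Mode 2.} There is one group per state. Set $\gamma=K^{-2/5}/2$ and $\eta=K^{1/5}$. If all transition probabilities are known to be at least $2p>0$, we may use a single group with that value of $p$.
\item \textbf{Mode 3.} There is one group per pair. Set $\gamma=0$ and $\eta=1/\alpha$.
\end{itemize}
All stored entries are rounded to $O(\log(BSdK))$ bits, as described in Appendix~\ref{app:est}. With $\widehat U_{sa}$ taken at the start of episode $k$, define
\[
D_k(s,a)=\|(\widehat U_{sa}-U_{sa})x_k\|,\qquad
\Est=\E\sum_{k=1}^K\ip{\mu_k^{\pi_k}/H}{D_k^2}.
\]

\begin{theorem}[Estimation error]\label{thm:est}
In mode $j$,
\[
\Est\le C\,\frac{SA^2d\beta^2B^2}{\alpha^3p^2}\,K^{2e_j-1}\log(3K).
\]
\end{theorem}

A shared matrix grows in direction $x_k$ even for pairs that were not visited, so it overstates what is known about them. The forced episodes make up for this at a variance cost of order $1/\gamma$. Once that cost is paid, ordinary episodes can afford a step size as large as $\gamma^{-1/2}$. The error along the agent's own trajectories is then of order $\gamma^{-1/2}$. Using only the forced episodes would give $1/\gamma$, and the familiar regret $K^{2/3}$. The proof is in Appendix~\ref{app:est}.

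\section{A NO-REGRET ALGORITHM FOR EACH BUDGET}\label{sec:alg}
The estimator bounds a cumulative error and provides no confidence sets. Algorithm~\ref{alg:plan} therefore explores by giving one random pair a random bonus. It accepts the resulting policy with probability inversely proportional to its estimated suboptimality. Let $\varepsilon=K^{e_j-1}$ in mode $j$, and let $\Lambda=\lceil\log_2(3SAH^2/\varepsilon)\rceil$.

\begin{algorithm}[h]
\caption{Planning in episode $k$}\label{alg:plan}
\begin{algorithmic}[1]
\STATE Form an MDP $\widehat M$ by projecting each $\psi(\widehat U_{sa}x_k)$ onto $\{\text{distributions}\}\times[0,1]$ in Euclidean norm.
\STATE Let $\widehat\pi$ be optimal in $\widehat M$, and let $\widehat\Delta(\pi)$ denote the suboptimality of $\pi$ in $\widehat M$.
\STATE Draw a pair $(s,a)$ and a bonus $\kappa\in\{2^i\varepsilon/H:1\le i\le\Lambda\}$ uniformly.
\STATE Let $\pi'$ be optimal in $\widehat M$ after $\kappa$ is added to the reward of $(s,a)$.
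\STATE Set $\pi_k=\pi'$ with probability $\min\{1,\varepsilon/\widehat\Delta(\pi')\}$, and $\pi_k=\widehat\pi$ otherwise. Call Algorithm~\ref{alg:est}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret]\label{thm:upper}
Under Assumption~\ref{as:glm}, for any adaptive choice of contexts, Algorithm~\ref{alg:plan} in mode $j$ satisfies
\[
\bar R(K)\le C\,\frac{S^4A^4H^6d\beta^4B^2}{\alpha^3p^2}\,\ell^2K^{e_j}.
\]
With $N$ stored matrices, it keeps $O\big((S^2Ad+Nd^2)\log(BSdK)\big)$ bits between episodes.
\end{theorem}

Each episode needs only dynamic programming, linear algebra and convex projections. The proof uses the following lemma, proved in Appendix~\ref{app:plan}.

\begin{lemma}[Planning]\label{lem:plan}
Given the past and $x_k$,
\[
\E\big[v_k^*-v_k^{\pi_k}\big]\le3\varepsilon+\frac{54\beta^2S^3A^2H^6\Lambda}{\varepsilon}\,\E\ip{\mu_k^{\pi_k}/H}{D_k^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Theorem~\ref{thm:main}(b)]
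A forced episode costs at most $H$. Hence
\[
\bar R(K)\le\gamma HK+3\varepsilon K+54\beta^2S^3A^2H^6\Lambda\,\Est/\varepsilon.
\]
Now use $\gamma\le\varepsilon=K^{e_j-1}$, $\Lambda\le C\ell$ and Theorem~\ref{thm:est}. The memory bound counts the stored entries. For Theorem~\ref{thm:main}(b) with $j=2$, use one group per state in Example~\ref{ex:lin}, and a single group with $p=e^{-2}/(2S)$ in Example~\ref{ex:logit}.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}
Each lower bound draws a CMDP and a context sequence from a distribution that does not depend on the learner. We may therefore fix the random tape and treat the learner as deterministic.

\subsection{THE MODEL MUST BE STORED}
\begin{theorem}\label{thm:model}
In both examples, if $m\le S^2Ad/3200$, then $R^*(m,K)\ge K/(768S^3A^2)$. This holds even when the rewards are known and the contexts are i.i.d.
\end{theorem}

Three coordinates of the context are enough to make any one of $\Omega(S)$ next states more valuable than the others. The context can thus ask about any single entry of the transition model. The proof is in Appendix~\ref{app:model}.

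\subsection{A DIRECT SUM THEOREM FOR LINEAR PREDICTION}
A \emph{stream} is a random sequence of unit vectors $w,\xi_1,\dots,\xi_T\in\R^n$, with labels $y_t=\ip{w}{\xi_t}$ and signs $b_t=\mathrm{sign}(y_t)$. Take $N$ independent copies, indexed by superscripts, and write $N$-tuples in bold. An \emph{$m$-bit observer} has states $Y_t\in\{0,1\}^m$. The state $Y_1$ is fixed, and $Y_{t+1}$ is computed from $(t,Y_t,\boldsymbol\xi_t,\mathbf y_t)$ and fresh randomness. When predicting $b_t^i$ it may use
\[
O_t^i=\big(Y_t,\ \boldsymbol\xi_t,\ |y_t^1|,\dots,|y_t^N|,\ b_t^1,\dots,b_t^{i-1}\big).
\]

\begin{theorem}[Direct sum]\label{thm:sum}
Let $q\ge L\ge1$ be integers, $n=(L+1)q$ and $T=q2^L$. There is a stream with the following properties.
\begin{enumerate}
\item[(a)] Each $b_t$ is a uniform sign, $\E y_t^2=1/T$, and $\Pr\big(|y_t|\ge\frac1{2\sqrt T}\big)\ge\frac1{16}$.
\item[(b)] For every $N$ and every $m$-bit observer of $N$ independent copies,
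\[
\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N I(b_t^i;O_t^i)\le\frac{Lm}{2Nq^2}.
\]
\end{enumerate}
\end{theorem}

So unless $m$ is nearly $Nn^2$, a typical label is as hard to predict as if the $\xi_t$ were orthonormal in $\R^T$, although $T$ may be much larger than $n$.

The usual way to prove a direct sum is to fix all copies but one and apply the case $N=1$. That fails here. Each copy has hidden state that persists over time, and an observer that stores the exclusive-or of $N$ summaries has full information about any one of them once the others are fixed. We instead analyze all copies together, using an inequality from convex geometry that holds with constant one and therefore survives tensor products. The proof is in Appendix~\ref{app:sum}.

\subsection{THE COVARIANCE MATRICES MUST BE STORED}
\begin{theorem}\label{thm:cov}
Suppose that $d\ge S\ell^3$, $K\ge(SAHd)^{10}$ and $m\le2^{-20}Nd^2/\ell^3$.
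\begin{enumerate}
\item[(a)] If $N=S-1$ in Example~\ref{ex:lin}, or $N=1$ in Example~\ref{ex:logit}, then $R^*(m,K)\ge K^{3/4}/\Gamma$.
\item[(b)] If $N=S(A-1)$, in either example, then $R^*(m,K)\ge K^{3/5}/\Gamma$.
\end{enumerate}
\end{theorem}

We place $N$ streams, scaled by a factor $\zeta$, in the rewards of $N$ pairs, and activate one stream at a time. Each vector is repeated for slightly too few episodes to reveal its sign. This costs the learner about $\zeta^{1/2}K^{3/4}$. In (a) the other pairs cannot be reached while a stream is active. In (b) they can, and trying them reveals their parameters after about $\zeta^{-2}$ costly attempts. The two costs balance at $\zeta=K^{-3/10}$, which gives $K^{3/5}$. The proof is in Appendix~\ref{app:cov}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $c=2^{-22}$. If $m\le2c\,m_1$, apply Theorem~\ref{thm:model}. Otherwise $j\ge2$, and $m\le2c(m_j-m_1)/\ell^3$. It follows that $m_1<SAd^2/\ell^3$, that is, $d>S\ell^3$. In each case of Theorem~\ref{thm:cov} we have $m_j-m_1\le2Nd^2$, so that theorem applies when $K\ge(SAHd)^{10}$. For smaller $K$ it is enough that $R^*(m,K)\ge1/2$. This holds because the first action must be chosen without knowing which of two actions pays $1$ when all others pay $0$.
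\end{proof}

\section{DISCUSSION}
\subsection{RELATED WORK}
\paragraph{Contextual MDPs.} Linear combinations of MDPs were studied by \citet{Modi18}. Regret bounds of order $\sqrt K$ for linear and generalized linear models are due to \citet{AN}, \citet{Dann} and \citet{MT}. \citet{Foster} and \citet{Levy} reduce adversarial CMDPs to online estimation. Thus the rate of our mode 3 is known, with better polynomial factors. The rate $K^{3/4}$ of mode 1 is the classical dimension-free rate for linear contextual bandits \citep{AL,FR}. Our planner is a variant of the inverse gap weighting of these two papers and of the policy cover of \citet{Foster}, adapted to squared Euclidean error. We know of no earlier memory lower bound for CMDPs, and of no earlier analysis of the $K^{3/5}$ regime.

\paragraph{Model-free learning.} \citet{Strehl} call an algorithm model-free if it uses asymptotically less space than the model. \citet{Jin} showed that such algorithms attain $\sqrt K$ regret in tabular MDPs. Theorem~\ref{thm:model} rules this out once there are seven context features. Its last step is the standard argument for the one-way indexing problem.

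\paragraph{Memory lower bounds.} \citet{DKS} used random subspaces to show that fitting a linear predictor in one pass takes $\Omega(d^2)$ bits. \citet{SSV} and \citet{OAI} prove tradeoffs between memory and sample size for Gaussian regression. Tradeoffs for convex optimization and feasibility appear in \citet{Marsden}, \citet{Blanchard}, \citet{MNS} and \citet{YB}. The construction closest to ours is that of \citet{Blanchard}, which also resamples random subspaces on nested time scales. These works concern a single problem in $\R^d$, for which $d^2$ words of memory are enough. The thresholds $Sd^2$ and $SAd^2$ lie beyond that range. Our geometric input is the inequality of \citet{BS} and \citet{Grinberg}, in the form given by \citet{DPP}. Passing from a norm inequality to an entropy inequality is a standard duality \citep{CC}.

\subsection{REMAINING GAPS}
We have not matched the polynomial factors in $S,A,H,d$. The four regimes are therefore separated only when $K$ exceeds a large polynomial in these quantities. Each memory threshold is located up to a factor $O(\ell^4)$. Theorem~\ref{thm:cov} uses unknown rewards and an adversarial order of contexts, and it says nothing about i.i.d.\ contexts.

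\section{CONCLUSION AND FUTURE WORK}
In linear and logit CMDPs, memory of the size of the model is necessary and sufficient for sublinear regret. A covariance matrix for each pair is necessary and sufficient for $\sqrt K$ regret. Between these budgets, and away from the thresholds, the only optimal exponents are $3/4$ and $3/5$. It would be useful to find the corresponding tradeoff for i.i.d.\ contexts and for column-sparse parameters, and to determine the polynomial factors in the $K^{3/5}$ regime.

\appendix

\section{PROOF OF THEOREM~\ref{thm:est}}\label{app:est}
\paragraph{Rounding.} In line 4, round each entry of $Z+x_kx_k^\top$ to the nearest multiple of $1/(2dK)$, and add $1/(2K)$ to the diagonal. The result $Z^+$ satisfies
\[
Z+x_kx_k^\top\preceq Z^+\preceq Z+x_kx_k^\top+\mathrm{Id}/K.
\]
So all matrices lie between $\mathrm{Id}$ and $3K\,\mathrm{Id}$. After line 6, store a grid point within Frobenius distance $\delta=1/(12BK^2)$ of the new estimate. When the estimate is next needed, use the Euclidean projection of that grid point onto $\Ucal$. This is again within $\delta$ of the unrounded estimate.

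\paragraph{The potential.} Let $\Psi=\sum_{s,a}\|\widehat U_{sa}-U_{sa}\|_{Z}^2\ge0$, where each term uses the matrix of its own group. Initially $\Psi\le4SAB^2$. In each episode, rounding the matrix adds at most $4SAB^2/K$, and rounding the estimate adds at most $3K\cdot4B\delta=1/K$. The initial value and all rounding errors thus total at most $\Psi_0=9SAB^2$.

Let $(s,a)$ be the sampled pair in episode $k$, let $\mathcal G$ be its group, and put $\chi_k=x_k^\top(Z^+)^{-1}x_k$. We have $\|g\|\le2\beta B+\sqrt3\le G:=4\beta B$. The projection in line 6 does not increase the distance to $U_{sa}$. Expanding the square shows that, apart from rounding, $\Psi$ increases by at most
\begin{equation}\label{eq:step}
\sum_{(\tilde s,\tilde a)\in\mathcal G}D_k(\tilde s,\tilde a)^2-2\lambda\ip{g}{(\widehat U_{sa}-U_{sa})x_k}+\lambda^2G^2\chi_k .
\end{equation}
The first sum is absent in mode 1. Given everything up to the choice of $a$, the mean of $g$ is $\psi(\widehat U_{sa}x_k)-\psi(U_{sa}x_k)$. So the middle term has conditional mean at most $-2\lambda\alpha D_k(s,a)^2$. In an episode that is not forced, $(s,a)$ has law $\mu_k^{\pi_k}/H$.

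In modes 2 and 3, concavity of $\log\det$ gives
\[
\chi_k\le\mathrm{tr}\big((Z^+)^{-1}(Z^+-Z)\big)\le\log\det Z^+-\log\det Z.
\]
Each group therefore contributes at most $d\log(3K)$ to $\sum_k\chi_k$. We now sum \eqref{eq:step} over $k$, take expectations, and use $\Psi\ge0$.

\paragraph{Mode 1.} Here $\chi_k\le1$ and $\eta^2K=1$, so $2\alpha K^{-1/2}\,\Est\le\Psi_0+G^2$.

\paragraph{Mode 3.} The group is a single pair and $\lambda\alpha=1$. So $\Est\le\Psi_0+\alpha^{-2}G^2SAd\log(3K)$.

\paragraph{Mode 2.} The state $s$ at step $h$ is independent of whether the episode is forced. Given $s$, forced episodes contribute at most
\[
-2\gamma\cdot\frac{A}{\alpha\gamma p}\cdot\frac\alpha A\sum_aD_k(s,a)^2=-\frac2p\sum_aD_k(s,a)^2
\]
to the mean of the middle term. With one group per state, this outweighs the first sum in \eqref{eq:step}. With a single group it does so after averaging over $s$. Indeed, $h\ge2$ with probability at least $1/2$, so every state is sampled with probability at least $p$.

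The other episodes contribute at most $-2(1-\gamma)\eta\alpha\,\Est\le-\eta\alpha\,\Est$ in total. Finally, $\chi_k$ is determined by the past, $x_k$ and $s$, so it is independent of $\lambda$. Since $\E\lambda^2\le\eta^2+A^2/(\alpha^2p^2\gamma)\le3A^2K^{2/5}/(\alpha p)^2$, we obtain
\[
\alpha K^{1/5}\,\Est\le\Psi_0+\frac{3A^2K^{2/5}}{\alpha^2p^2}\,G^2Sd\log(3K).
\]
In each mode the stated bound follows. \qed

\section{PROOF OF LEMMA~\ref{lem:plan}}\label{app:plan}
We drop the index $k$ and put hats on quantities of $\widehat M$. Let $\pi^*$ be optimal in $M$, and let $\pi$ be the policy drawn. Define
\[
\err(s,a)=|\hat r(s,a)-r(s,a)|+H\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le3H,\qquad \Ecal(\pi)=\ip{\hat\mu^\pi}{\err}.
\]
The simulation lemma gives $|v^\pi-\hat v^\pi|\le\Ecal(\pi)$ for every policy. Hence
\begin{equation}\label{eq:decomp}
v^*-v^\pi\le\big(\Ecal(\pi^*)-\widehat\Delta(\pi^*)\big)+\widehat\Delta(\pi)+\Ecal(\pi).
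\end{equation}
The acceptance rule ensures $\E\widehat\Delta(\pi)\le\varepsilon$. Also $\Ecal(\pi)\le\varepsilon+\Ecal(\pi)^2/\varepsilon$.

To bound the bracket, fix a pair $(s,a)$ and omit it from the notation. If $SA\cdot\err\le\varepsilon/H$, then $\hat\mu^{\pi^*}\err\le\varepsilon/(SA)$. Otherwise the grid contains a bonus $\kappa$ with $SA\cdot\err\le\kappa\le2SA\cdot\err$. Let $\pi'$ be the policy computed for this pair and bonus, and let $z=\hat\mu^{\pi'}\err\le\Ecal(\pi')$. Comparing $\pi'$ with $\pi^*$ and with $\widehat\pi$ in the MDP with the bonus gives
\[
\kappa\hat\mu^{\pi^*}\le\kappa\hat\mu^{\pi'}+\widehat\Delta(\pi^*),\qquad \widehat\Delta(\pi')\le\kappa\hat\mu^{\pi'}.
\]
Thus $\hat\mu^{\pi^*}\err\le z+\widehat\Delta(\pi^*)/(SA)$ and $\widehat\Delta(\pi')\le2SAz$. Let $p'$ be the probability that this pair and bonus are drawn and accepted. If $z>\varepsilon/(SA)$, then $p'\ge\varepsilon/(2S^2A^2\Lambda z)$. In either case,
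\[
z\le\frac{\varepsilon}{SA}+\frac{2S^2A^2\Lambda}{\varepsilon}\,p'\,\Ecal(\pi')^2.
\]
Different pairs correspond to disjoint events, so summing over pairs yields
\[
\Ecal(\pi^*)-\widehat\Delta(\pi^*)\le\varepsilon+\frac{2S^2A^2\Lambda}\varepsilon\,\E\,\Ecal(\pi)^2 .
\]
With \eqref{eq:decomp}, this gives $\E[v^*-v^\pi]\le3\varepsilon+3S^2A^2\Lambda\,\E\,\Ecal(\pi)^2/\varepsilon$.

It remains to pass from $\hat\mu^\pi$ to $\mu^\pi$. Couple the trajectories of $\pi$ in $M$ and $\widehat M$ maximally at each step. They separate with probability at most $\ip{\mu^\pi}{\err}/(2H)$, and the sum of $\err$ along any trajectory is at most $3H^2$. So $\Ecal(\pi)\le3H\ip{\mu^\pi}{\err}$. Assumption~\ref{as:glm} gives $\err\le H\beta\sqrt{S+1}\,D$. By Jensen's inequality, $\Ecal(\pi)^2\le18\beta^2SH^6\ip{\mu^\pi/H}{D^2}$. \qed

\section{PROOF OF THEOREM~\ref{thm:model}}\label{app:model}
In all our hard instances the rewards are independent Bernoulli variables, and entries of $\theta_{sa}$ that we do not specify equal $1/2$. We use the identity that the regret is the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$ over all steps.

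\paragraph{Selectors.} A \emph{selector} with value $z\in[0,1]$ consists of three context coordinates set to $\frac13\phi(z)$, where $\phi(z)=((1-z)^2,\,2z(1-z),\,z^2)$. They have total mass $1/3$. For $z_0\in[0,1]$,
\[
(z-z_0)^2=\ip{f}{\phi(z)},\qquad f=\big(z_0^2,\,-z_0(1-z_0),\,(1-z_0)^2\big)\in[-\tfrac14,1]^3 .
\]
Let $\lambda\in[0,1]$ and $t\in[0,3/4]$. On these coordinates, set the entries of $\theta_{sa}$ to $\frac12+\frac\lambda2(t-f_i)\in[0,1]$. This adds
\begin{equation}\label{eq:sel}
\tfrac\lambda6\big(t-(z-z_0)^2\big)
\end{equation}
to the mean reward $1/2$ of the pair.

\paragraph{The instance.} Form $S'=\lfloor S/4\rfloor$ disjoint ordered triples of states, one of which contains $s_0$. Call the first state of a triple its head. Call the remaining states, at least $S/4$ in number, query states.

A context has two selectors, with values $a^*/A$ and $j^*/S$, and puts mass $1/3$ on one coordinate $i^*$ among the other $d-6$. In each episode, $a^*\in\{1,\dots,A-1\}$, $j^*\in\{1,\dots,S'\}$ and $i^*$ are drawn independently and uniformly.

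Let $g_0=1/(6S^2A^2)$. By \eqref{eq:sel}, we can give each action $a\ge1$ at a query state the mean reward $\frac12-(a-a^*)^2/(6A^2)$. We can also give action $1$ at the head of triple $j$ the mean reward $\frac12+g_0(1-(j-j^*)^2)$. All other mean rewards are $1/2$.

A pattern $u\in\{0,\pm1\}^S$ with zero sum defines a column of $W_{sa}$, namely $(\mathbf 1+u)/S$ in the linear model and $u$ in the logit model. Selector columns use the zero pattern. The \emph{baseline} pattern is $(0,1,-1)$ on each triple and $0$ elsewhere. Draw independent uniform signs $b_{saij}$ for all query states $s$, actions $a\ge1$, non-selector coordinates $i$ and triples $j$. For such $(s,a)$, column $i$ is the baseline with the entries $0$ and $b_{saij}$ exchanged in each triple $j$. All other non-selector columns use the baseline. The number of signs is at least $\frac S4\cdot\frac A2\cdot\frac d7\cdot\frac S7\ge8m$.

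\paragraph{Gaps.} A next state whose entry in column $i^*$ of the pattern is $b\in\{0,\pm1\}$ has probability
\[
p_b=\frac{1+b/3}{S}\quad\text{(linear)},\qquad p_b=\frac{e^{b/3}}{S+2S'(\cosh\frac13-1)}\quad\text{(logit)}.
\]
In both cases $p_0\ge1/(2S)$, $p_1-p_0\ge1/(4S)$ and $p_0-p_{-1}\ge1/(4S)$.

All actions at all states of the triples have the same transition law. So $V_3^*$ is constant on these states, except that it is larger by $g_0$ at the head of triple $j^*$. For a query state $s$, an action $a\ge1$ and $b=b_{sai^*j^*}$, it follows that
\[
Q_2^*(s,a)-Q_2^*(s,0)=-\frac{(a-a^*)^2}{6A^2}+g_0(p_b-p_0).
\]
This is negative when $a\ne a^*$. Hence the gap at step 2 is at least $g_0/(4S)$, unless the learner plays $a^*$ exactly when $b_{sa^*i^*j^*}=1$.

\paragraph{Information.} The context $x_k$ is independent of the signs and of $Y_k$, and the observations of step 1 carry no further information about them. So for each index $(s,a,i,j)$, the learner's response at step 2 defines a guess of $b_{saij}$ that is a randomized function of $Y_k$. By Pinsker's inequality it is wrong with probability at least $\frac12-\sqrt{I(b_{saij};Y_k)/2}$. The signs are independent, so these informations sum to at most $m$. The average error probability is therefore at least $1/4$. Each episode has expected regret at least $\frac S4\cdot\frac1{2S}\cdot\frac14\cdot\frac{g_0}{4S}=1/(768S^3A^2)$. \qed

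\section{PROOF OF THEOREM~\ref{thm:sum}}\label{app:sum}
\subsection{AN INFORMATION INEQUALITY}
A \emph{uniform flag} in a Euclidean space $V$ is a pair $(F,u)$, where $F$ is a uniformly random $q$-dimensional subspace of $V$ and $u$ is a uniformly random unit vector of $F$.

We use the following result, which is Theorem 1.2 of \citet{DPP} for indicator functions. Let $1\le q<n'$, let $E\subset\R^{n'}$ be a bounded Borel set, and let $F$ be a uniform $q$-dimensional subspace. If $\mathsf v_j$ is the volume of the unit ball of $\R^j$, then
\begin{equation}\label{eq:bsg}
\E\,\mathrm{vol}_q(E\cap F)^{n'}\le\frac{\mathsf v_q^{n'}}{\mathsf v_{n'}^q}\,\mathrm{vol}_{n'}(E)^q .
\end{equation}

\begin{lemma}\label{lem:flag}
Let $(F^i,u^i)$, $i\le N$, be independent uniform flags in spaces of dimension $2q$. For any random variable $Y$ with finitely many values,
\[
I(\bu;Y)\le2\,I(\bu;Y\mid\bF)+\tfrac1q\,I(\bF;Y).
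\]
\end{lemma}

\begin{proof}
For a bounded positive Borel function $g$ on the unit sphere of $\R^{2q}$, let $\Rad g(F)$ be its average over the unit sphere of $F$. Take $E=\{tu:\|u\|=1,\ 0\le t\le g(u)^{1/q}\}$. In polar coordinates, $\mathrm{vol}_q(E\cap F)=\mathsf v_q\Rad g(F)$ and $\mathrm{vol}_{2q}(E)=\mathsf v_{2q}\E g^2$. So \eqref{eq:bsg} says that
\begin{equation}\label{eq:hyper}
\|\Rad g\|_{2q}\le\|g\|_2,
\end{equation}
where the norms refer to the uniform probability measures.

This extends to products. If $\Rad_1$ and $\Rad_2$ satisfy \eqref{eq:hyper} and act on separate variables, then
\[
\|\Rad_1\Rad_2g\|_{2q}
\le\big\|\,\|\Rad_2g\|_{L^2(u^1)}\big\|_{L^{2q}(F^2)}
\le\big\|\,\|\Rad_2g\|_{L^{2q}(F^2)}\big\|_{L^2(u^1)}
\le\|g\|_2 .
\]
The middle step is Minkowski's integral inequality, which applies because $2q\ge2$. By induction, \eqref{eq:hyper} holds for $\Rad g(\bF)=\E[g(\bu)\mid\bF]$.

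Let $P$ be the law of $(\bF,\bu)$ and $Q$ its law given $Y=y$. Put $D_1=\E_Q\KL(Q_{\bu|\bF}\|P_{\bu|\bF})$ and $D_2=\KL(Q_{\bF}\|P_{\bF})$. For bounded $f$, two applications of the Donsker--Varadhan formula give
\begin{align*}
\tfrac12\E_Qf(\bu)&\le D_1+\E_Q\log\Rad e^{f/2},\\
2q\,\E_Q\log\Rad e^{f/2}&\le D_2+\log\E_P(\Rad e^{f/2})^{2q}\le D_2+q\log\E_Pe^{f}.
\end{align*}
Hence $\E_Qf-\log\E_Pe^f\le2D_1+D_2/q$. The supremum of the left side over $f$ is $\KL(Q_{\bu}\|P_{\bu})$. Averaging over $y$ proves the lemma.
\end{proof}

\subsection{THE STREAM}
Each node $v$ of a binary tree of depth $L$ carries a subspace $V_v\subseteq\R^n$, a $q$-dimensional subspace $F_v\subseteq V_v$, a unit vector $u_v\in F_v$ and a scale $\rho_v>0$. At the root, $V=\R^n$, $\rho=1$, and $(F,u)$ is a uniform flag. The vector $w$ is the root's $u$. At each internal node $v$ we do the following with fresh randomness.
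\begin{enumerate}
\item Draw $G_v$ uniformly among the $2q$-dimensional subspaces with $F_v\subset G_v\subseteq V_v$.
\item Given $G_v$ alone, draw a uniform orthogonal decomposition $G_v=F_{v0}\oplus F_{v1}$ into $q$-dimensional subspaces.
\item Write $u_v=c_{v0}u_{v0}+c_{v1}u_{v1}$ with unit vectors $u_{ve}\in F_{ve}$ and $c_{ve}>0$. This is possible almost surely.
\item For $e\in\{0,1\}$, set $\rho_{ve}=\rho_vc_{ve}$ and $V_{ve}=V_v\cap F_{v(1-e)}^\perp$.
\end{enumerate}
The dimension of $V_v$ drops by $q$ at each level, so $V_v=F_v$ at a leaf. By induction, the projection of $w$ onto $V_v$ is $\rho_vu_v$. The stream visits the leaves from left to right. At leaf $v$ it lists an orthonormal basis of $V_v$, chosen as a measurable function of $V_v$. The label of a basis vector $\xi$ is
\begin{equation}\label{eq:label}
\ip w\xi=\rho_v\ip{u_v}\xi .
\end{equation}
In particular, the vectors and labels below any node $v$ are generated from $(V_v,\rho_v,F_v,u_v)$ and fresh randomness.

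Write $\Pi_v=(V_v,\rho_v)$ and $\Omega_v=(\Pi_v,F_{v0},F_{v1},c_{v0},c_{v1})$.

\begin{lemma}\label{lem:unif}
Given $\Pi_v$, the pair $(F_v,u_v)$ is a uniform flag in $V_v$. If $v$ is internal, then also:
\begin{enumerate}
\item[(i)] given $(\Pi_v,G_v)$, the pair $(F_v,u_v)$ is a uniform flag in $G_v$;
\item[(ii)] given $(\Pi_v,F_{v0},F_{v1})$, each $c_{ve}^2$ has law $\mathrm{Beta}(q/2,q/2)$;
\item[(iii)] given $\Omega_v$, the vectors $u_{v0}$ and $u_{v1}$ are independent and uniform on the unit spheres of $F_{v0}$ and $F_{v1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds at the root. Suppose it holds at $v$, and condition on $\Pi_v$. The law of $(G_v,F_v,u_v)$ is invariant under the orthogonal group of $V_v$, which acts transitively on such triples. So $G_v$ is uniform and (i) holds. In particular $u_v$ is uniform on the sphere of $G_v$, and it remains so given the decomposition. Writing it as a normalized Gaussian vector gives (ii) and (iii).

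The pair $(F_{v0},F_{v1})$ is a uniform orthogonal pair in $V_v$. Hence, given $(\Pi_v,F_{v(1-e)},c_{ve})$, the pair $(F_{ve},u_{ve})$ is a uniform flag in $V_{ve}$. Since $\Pi_{ve}$ is a function of these conditioning variables, the first claim holds at $ve$.
\end{proof}

\paragraph{Proof of (a).} At a leaf, $u_v$ is uniform on the sphere of $V_v$ given $\Pi_v$. So the sign in \eqref{eq:label} is uniform, and $\ip{u_v}\xi$ has conditional second moment $1/q$ and conditional fourth moment at most $3/q^2$. By (ii), $\E\rho_v^2=2^{-L}$ and
\[
\E\rho_v^4=4^{-L}\Big(1+\frac1{q+1}\Big)^L\le e\,4^{-L}.
\]
Thus $\E y_t^2=1/T$ and $\E y_t^4\le9/T^2$. The Paley--Zygmund inequality gives $\Pr(y_t^2\ge\frac1{4T})\ge(\frac34)^2/9=\frac1{16}$.

\subsection{PROOF OF PART (b)}
All $N$ copies use the same tree, so they enter each subtree at the same time. Let $Y_v$ be the observer's state just before the first vector below $v$, and define
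\[
J_v=I(\bu_v;Y_v\mid\bF_v,\bP_v).
\]
At the root $J_v=0$. We claim that every internal node satisfies
\begin{equation}\label{eq:rec}
J_{v0}+J_{v1}\le2J_v+m/q .
\end{equation}

\emph{Enlarging the subspace.} The state $Y_v$ does not depend on the fresh randomness at $v$. So $\bG_v$ is independent of $(\bu_v,Y_v)$ given $(\bF_v,\bP_v)$, and $I(\bu_v;Y_v\mid\bF_v,\bG_v,\bP_v)=J_v$. By (i), we can apply Lemma~\ref{lem:flag} conditionally on $(\bG_v,\bP_v)$. Since $Y_v$ has entropy at most $m$,
\begin{equation}\label{eq:enlarge}
I(\bu_v;Y_v\mid\bG_v,\bP_v)\le2J_v+m/q .
\end{equation}

\emph{Splitting it.} Given $(\bG_v,\bP_v)$, the decompositions are independent of $(\bu_v,Y_v)$. Conditioning on them leaves the left side of \eqref{eq:enlarge} unchanged. Given the decompositions, $\bu_v$ is equivalent to $(\mathbf c_{v0},\mathbf c_{v1},\bu_{v0},\bu_{v1})$. By the chain rule,
\begin{equation}\label{eq:split}
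I(\bu_{v0};Y_v\mid\boldsymbol\Omega_v)+I(\bu_{v1};Y_v\mid\boldsymbol\Omega_v,\bu_{v0})\le I(\bu_v;Y_v\mid\bG_v,\bP_v).
\end{equation}

The state $Y_{v1}$ is generated from $(Y_v,\boldsymbol\Omega_v,\bu_{v0})$ and fresh randomness, by running the observer through the left subtree. By data processing,
\[
J_{v1}\le I(\bu_{v1};Y_v,\boldsymbol\Omega_v,\bu_{v0}\mid\bF_{v1},\bP_{v1})=I(\bu_{v1};Y_v\mid\boldsymbol\Omega_v,\bu_{v0}).
\]
The equality holds because $(\bF_{v1},\bP_{v1})$ is a function of $\boldsymbol\Omega_v$ and, by (iii), the law of $\bu_{v1}$ given $(\boldsymbol\Omega_v,\bu_{v0})$ depends only on $\bF_{v1}$. Since $Y_{v0}=Y_v$, the same argument gives $J_{v0}\le I(\bu_{v0};Y_v\mid\boldsymbol\Omega_v)$. Together with \eqref{eq:enlarge} and \eqref{eq:split}, this proves \eqref{eq:rec}.

By \eqref{eq:rec}, the average of $J_v$ over a level grows by at most $m/(2q)$ per level. So the sum of $J_v$ over the leaves is at most $2^LLm/(2q)$.

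\emph{The leaves.} Fix a leaf $v$. Let $\Xi$ consist of $\bP_v$ and the absolute values of the $Nq$ labels of the leaf. Given $\Xi$, the signs of these labels are independent and uniform. Order them by $(t,i)$ lexicographically, and let $b_<$ denote those before $b_t^i$. Then $O_t^i$ is generated from $(Y_v,\Xi,b_<)$ and fresh randomness, so
\[
I(b_t^i;O_t^i)\le I(b_t^i;Y_v\mid\Xi,b_<).
\]
By the chain rule, the sum of these terms over the leaf is at most $I(\bu_v;Y_v\mid\bP_v)$. This equals $J_v$, because $\bF_v=\mathbf V_v$. Summing over the leaves and dividing by $NT=Nq2^L$ proves (b). \qed

\section{PROOF OF THEOREM~\ref{thm:cov}}\label{app:cov}
\paragraph{Parameters.} Let $\zeta_0=1/(12dN^2)$. Take $\zeta=\zeta_0$ for part (a) and $\zeta=\zeta_0K^{-3/10}$ for part (b). Let $q=\lfloor d/(8\ell)\rfloor$. Since $d\ge4\ell^3$ and $\ell\ge5$, we have $q\ge\max\{2\ell,\,d/(16\ell)\}$. The assumption on $K$ gives $128\zeta\sqrt{HK}\ge d$. So there is an $L\ge1$ for which $T=q2^L$ satisfies
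\begin{equation}\label{eq:T}
128\,\zeta\sqrt{HK}\le T\le256\,\zeta\sqrt{HK}.
\end{equation}
Then $NT\le K$, so $L\le\log_2K\le2\ell-1$. It follows that $L\le q$ and $n=(L+1)q\le d/4$. Put $\tau=\lfloor K/(NT)\rfloor\ge K/(2NT)$. These choices ensure
\begin{equation}\label{eq:small}
\frac{Lm}{2Nq^2}\le\frac{256\,\ell^3m}{Nd^2}\le2^{-12},\qquad \frac{4H\tau\zeta^2}{T}\le2^{-12}.
\end{equation}
Draw $N$ independent streams from Theorem~\ref{thm:sum}.

\paragraph{Contexts and rewards.} We will mark $N$ pairs $(s^1,a^1),\dots,(s^N,a^N)$, none of which uses action $0$. For $i\le N$ and a unit vector $\xi\in\R^n$, the context $x(i,\xi)$ has three parts of mass $1/3$ each:
\begin{itemize}
\item a selector with value $i/N$, as in Appendix~\ref{app:model};
\item $2n$ data coordinates, equal to $(1\pm\xi_l)/(6n)$ for $l\le n$;
\item $S$ routing coordinates indexed by the states, with all their mass on $s^i$.
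\end{itemize}
This uses $3+2n+S\le d$ coordinates, and the rest are zero. Marked pair $j$ has reward entries $\frac12\pm3n\zeta w_l^j\in[0,1]$ on the data coordinates. Using \eqref{eq:sel}, we make its mean reward under $x(i,\xi)$ equal to
\begin{equation}\label{eq:reward}
\frac12-\frac{(i-j)^2}{6N^2}+\zeta\ip{w^j}\xi .
\end{equation}
Unmarked pairs have mean reward $1/2$.

The episodes come in blocks $(t,i)$, $t\le T$, $i\le N$, in lexicographic order. Block $(t,i)$ has $\tau$ episodes with context $x(i,\xi_t^i)$. We ignore the remaining episodes, whose expected regret is nonnegative. A \emph{probe} is a play of a marked pair $j\ne i$ during a block $(t,i)$.

\paragraph{Transitions.} There are three layouts.
\begin{itemize}
\item For $N=S(A-1)$, mark every pair with $a\neq0$. All transitions are uniform, which is possible in both examples.
\item For $N=1$, mark one such pair. All transitions are uniform.
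\item For $N=S-1$ in the linear model, mark $(s,1)$ for each $s\ne s_0$. In every matrix $W$, the column of routing coordinate $s$ is the point mass at $s$, and the other columns are the point mass at $s_0$. Under $x(i,\xi)$, only $s_0$ and $s^i$ can be visited.
\end{itemize}
Probes are impossible in the last two layouts. In all three, the next state depends only on $i$ and fresh randomness, and it equals $s^i$ with probability at least $1/S$. The regret is therefore the expected sum of the immediate reward gaps. Let $R$ be this regret, averaged over the streams. A probe loses at least $1/(6N^2)-\zeta\ge1/(12N^2)$ against action $0$, so
\begin{equation}\label{eq:probes}
\E[\text{number of probes}]\le12N^2R .
\end{equation}

\paragraph{From wrong signs to regret.} Consider an episode of block $(t,i)$, just after its first reward. Let $\hat b=1$ if the learner would play $a^i$ on arriving at $s^i$ at step 2, and let $\hat b=-1$ otherwise. Call the episode \emph{bad} if $\hat b\ne b_t^i$ and $|y_t^i|\ge1/(2\sqrt T)$. By \eqref{eq:reward}, a bad episode that reaches $s^i$ at step 2 has a gap of at least $\zeta/(2\sqrt T)$ there. If $f$ is the fraction of bad episodes among the $NT\tau\ge K/2$ episodes in blocks, then
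\begin{equation}\label{eq:bad}
R\ge\frac{K\zeta}{4S\sqrt T}\,\E f .
\end{equation}

\paragraph{An environment with uninformative probes.} Define an auxiliary environment by deleting the term $\zeta\ip{w^j}\xi$ from \eqref{eq:reward} whenever $j\ne i$. Write $\E'$ and $I'$ for expectation and information in it. There, block $(t,i)$ depends on the streams only through $(\xi_t^i,y_t^i)$. So the learner's memory at the starts of the blocks $(t,1)$ is an $m$-bit observer. Moreover, its memory at the start of block $(t,i)$ is generated from $O_t^i$ and fresh randomness.

Let $X_t^i$ consist of that memory and all observations in block $(t,i)$. Compare its law given $(O_t^i,b_t^i)$ with the law it would have if pair $i$ had mean reward $1/2$ during the block. The second law does not depend on $b_t^i$. The pair is played at most $H\tau$ times, and
\begin{equation}\label{eq:ber}
\KL\big(\mathrm{Ber}(z+\delta)\,\|\,\mathrm{Ber}(z)\big)\le\frac{\delta^2}{z(1-z)}.
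\end{equation}
By the chain rule, $I'(b_t^i;X_t^i\mid O_t^i)\le4H\tau\zeta^2\,\E(y_t^i)^2=4H\tau\zeta^2/T$. By Theorem~\ref{thm:sum}(b) and \eqref{eq:small}, the average of $I'(b_t^i;O_t^i,X_t^i)$ over the blocks is at most $2^{-11}$.

Both $\hat b$ and $|y_t^i|$ are functions of $(O_t^i,X_t^i)$. If $b_t^i$ were independent of this pair, each episode of the block would be bad with probability at least $1/32$, by Theorem~\ref{thm:sum}(a). Pinsker's and Jensen's inequalities now give
\[
\E'f\ge\tfrac1{32}-\sqrt{2^{-12}}=\tfrac1{64}.
\]

\paragraph{Returning to the true environment.} When probes are impossible, the two environments coincide and $\E f\ge1/64$. Otherwise they differ only in the rewards of probes. The auxiliary means of these rewards lie in $[1/3,1/2]$, and the true means differ from them by at most $\zeta$. By \eqref{eq:probes} and \eqref{eq:ber}, the divergence of the true joint law of the streams and observations from the auxiliary one is at most
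\[
\tfrac92\zeta^2\cdot12N^2R=54N^2\zeta^2R.
\]
If $R\le2^{-19}/(N\zeta)^2$, Pinsker's inequality gives $\E f\ge\E'f-1/128\ge1/128$. Combining this with \eqref{eq:T} and \eqref{eq:bad}, we conclude that
\[
R\ge\min\Big\{\frac{\zeta^{1/2}K^{3/4}}{2^{13}SH^{1/4}},\ \frac1{2^{19}N^2\zeta^2}\Big\},
\]
where the second term is absent if probes are impossible. For $\zeta=\zeta_0$ this proves (a). For $\zeta=\zeta_0K^{-3/10}$ both terms are at least $K^{3/5}/\Gamma$, which proves (b). \qed

\end{document}
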